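# Sharp Regret of KL-Regularized Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of KL-regularized reinforcement learning is known for tabular MDPs with a generative model. However, it has remained open when the learner must both explore and generalize across states. For linear MDPs with $d$ features and horizon $H$, earlier guarantees are at least quadratic in $d$ and quartic in $H$. In this work, we show that for every temperature $\beta\le H$ a polynomial-time algorithm has expected regret $\widetilde O(dH^3/\beta)$, and that $\widetilde O(dH^3/(\beta\epsilon))$ episodes suffice to find an $\epsilon$-optimal policy with high probability. The bounds have no burn-in term and depend neither on the number of actions nor on the reference policy. A lower bound matches them up to logarithmic factors when $\epsilon\lesssim\min\{H,d\beta\}$. Regularization thus lowers the exponent of the dimension as well as that of the accuracy: the unregularized rate $d^2H^3/\epsilon^2$ becomes $dH^3/(\beta\epsilon)$. The algorithm is an on-policy mirror descent method, and its analysis uses no confidence sets or covering numbers.

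## 1 Introduction

Maximum-entropy reinforcement learning (RL) and RL fine-tuning of language models both maximize reward minus $\beta$ times a KL divergence from a reference policy $\pi_{\rm ref}$ (Haarnoja et al., 2018; Ouyang et al., 2022). The penalty makes the loss of a policy quadratic in its errors, so accuracy $\epsilon$ can cost $1/\epsilon$ samples instead of $1/\epsilon^2$. Liu (2026a) determined the size of this gain for tabular discounted MDPs with a generative model, and named exploration and function approximation as the two things that setting omits. Applications involve both.

The standard model that contains both is the linear MDP (Jin et al., 2020). Without regularization its minimax regret over $K$ episodes is $\widetilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). With regularization, Tiapkin et al. (2024) find an $\epsilon$-optimal policy in $\widetilde O(d^2H^5/(\beta\epsilon))$ episodes. Zhao et al. (2025) prove logarithmic regret, with a bound that multiplies an eluder dimension by a log covering number. Even for $H=1$, the guarantees known to us are quadratic in $d$ unless they assume coverage (Zhao et al., 2024) or are exponential in $1/\beta$ (Wang et al., 2026). Since $d^2$ is necessary without regularization, it was not clear that it could be avoided.

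In this work, we determine the rate up to logarithmic factors for $\beta\le H$ and $\epsilon\lesssim\min\{H,d\beta\}$ (Table 1). We give an algorithm with expected regret $\widetilde O(dH^3/\beta)$ for every $K$ (Theorem 1) and a matching lower bound (Theorem 2). The resulting sample complexity (Corollary 1) improves that of Tiapkin et al. (2024) by a factor $dH^2$.

The main step is a different way to explore. An optimistic algorithm adds a confidence width to its estimates. Ours uses nearly unbiased estimates and compensates only for their variance. It does so by marking uncertain states at random and rewarding the probability of reaching a mark (Section 4).

**Table 1.** Episodes needed for accuracy $\epsilon$, up to logarithmic factors. Regret bounds are converted to average regret $\epsilon$ and rescaled to rewards in $[0,1]$ per step. The first row counts transitions in a discounted MDP. For linear classes, the eluder dimension $d_{\mathcal F}$ and the log covering number $\log N$ are each at least of order $d$. †For $\epsilon\lesssim\min\{H,d\beta\}$.

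| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Liu (2026a) | tabular, generative | $SAH^3/(\epsilon\max\{\epsilon,\beta\})$ | same, small $\epsilon$ |
| Ji et al. (2026) | $A$-armed bandits, small $\epsilon$ | $A/(\beta\epsilon)$ | same |
| He et al. (2023); Zhou et al. (2021) | linear, online, $\beta=0$, small $\epsilon$ | $d^2H^3/\epsilon^2$ | same |
| Tiapkin et al. (2024) | linear, online | $d^2H^5/(\beta\epsilon)$ | – |
| Zhao et al. (2025) | general classes, online | $H^4d_{\mathcal F}\log N/(\beta\epsilon)$ | – |
| **This paper** | linear, online, $\beta\le H$ | $dH^3/(\beta\epsilon)$ | same† |

## 2 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H$. An episode starts at $s_1\sim\rho$. At step $h$ the learner picks $a_h$ and observes a reward $R_h\in[0,1]$ and a state $s_{h+1}$. Their law given the past depends only on $(h,s_h,a_h)$. The reward has mean $r_h(s_h,a_h)$ and the state has law $P_h(\cdot\mid s_h,a_h)$. We write $P_hv(s,a)=\int v\,dP_h(\cdot\mid s,a)$. The learner does not know $\rho$, $r$ or $P$.

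The MDP is *linear* if there are known features $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $r_h$, and $P_hv$ for every bounded measurable $v$, are linear functions of $\phi_h$. This includes the model of Jin et al. (2020). We need no norm bounds.

The reference policy is known, Markov, and positive on every action. It may depend on $h$, which we suppress. A policy $\pi$, possibly history dependent, has value
$$V^\pi=\mathbb E^\pi\sum_{h=1}^H\big(R_h-\beta\,\mathrm{KL}(\pi_h\|\pi_{\rm ref})\big),$$
where the divergence is between the action distributions at step $h$. The optimal value and policy are given by $V^*_{H+1}=0$ and
$$V_h^*(s)=\beta\log\sum_a\pi_{\rm ref}(a\mid s)\,e^{(r_h+P_hV^*_{h+1})(s,a)/\beta},\qquad \pi_h^*=\pi_{\rm ref}\,e^{(r_h+P_hV^*_{h+1}-V^*_h)/\beta}.$$
Let $\mathrm{SubOpt}(\pi)=V^{\pi^*}-V^\pi$. A learner that plays $\pi^{(1)},\dots,\pi^{(K)}$ has regret $\mathrm{Reg}(K)=\sum_i\mathrm{SubOpt}(\pi^{(i)})$.

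**Lemma 1** (path KL identity; Nachum et al., 2017; Mei et al., 2020; Liu, 2026a). *For every policy, $\mathrm{SubOpt}(\pi)=\beta\,\mathbb E^\pi\sum_h\mathrm{KL}(\pi_h\|\pi_h^*)$. This is $\beta$ times the KL divergence between the path laws of $\pi$ and $\pi^*$. The same identity holds from any starting step and state.*

## 3 Main results

### 3.1 Minimax rates

**Theorem 1** (upper bound). *There is an absolute constant $C$ such that for every linear MDP, every reference policy, every $\beta\in(0,H]$ and every $K\ge1$, the algorithm of Section 3.2 satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\le C\,\frac{dH^3}{\beta}\,\log^6(2KH).$$

**Corollary 1** (sample complexity). *For $\beta,\epsilon\in(0,H]$ and $\delta\in(0,1)$, there is an algorithm that uses $\widetilde O(dH^3/(\beta\epsilon))$ episodes and, with probability at least $1-\delta$, returns a policy with $\mathrm{SubOpt}\le\epsilon$. The hidden factor is polynomial in $\log(2dH/(\beta\epsilon\delta)+2H/\delta)$.*

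**Theorem 2** (lower bound). *Let $d\ge5$, $H\ge2$, $\beta\in(0,H]$, $K\ge1$, and*
$$\epsilon_K=2\cdot10^{-5}\min\Big\{\frac{dH^3}{\beta K},\ H,\ d\beta\Big\}.$$
*There is a finite family of linear MDPs with common features, known rewards and uniform $\pi_{\rm ref}$ such that the following hold. (a) Every algorithm has $\mathbb E\,\mathrm{Reg}(K)\ge K\epsilon_K$ on some member. (b) Every algorithm that returns a policy after $K$ episodes has $\mathbb E\,\mathrm{SubOpt}\ge\epsilon_K$ on some member.*

The minimax regret is therefore $\widetilde\Theta(dH^3/\beta)$ once $K\ge\max\{dH^2/\beta,\,H^3/\beta^2\}$. Below the first threshold, playing $\pi_{\rm ref}$ gives the smaller regret $HK$. At the second, $dH^3/\beta$ equals the unregularized rate $d\sqrt{H^3K}$. For $H/d\le\beta\le H$ the two theorems give the minimax regret $\widetilde\Theta(\min\{HK,dH^3/\beta\})$ for every $K$.

**Remark 1** (outcome rewards). The proof uses only that the costs defined below are nonnegative, have linear means, and sum to at most one along every path. If the only reward is $R_H\in[0,1]$, take $c_H=1-R_H$, $c_h=0$ for $h<H$, and $\lambda=\beta$. The regret is then $\widetilde O(dH/\beta)$ for $\beta\le1$.

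### 3.2 The algorithm

**Units.** We work with the costs $c_h=(1-R_h)/H$ and the temperature $\lambda=\beta/H\le1$. Put
$$\ell=\lceil\log_2(2KH)\rceil,\qquad L=10\ell,\qquad\tau=10^5L,$$
$$\psi(x)=\log(1+e^{x+\ell}),\qquad\omega(x)=L\Big(x-\frac{x^2}4\Big),\qquad\chi(x)=\Big(1-\frac{(x-2\ell)_+}{L}\Big)_+ .$$

**Policies.** The algorithm maintains functions $q_h:\mathcal S\times\mathcal A\to[0,2L]$, initially zero. They define the Markov policy $\pi_h\propto\pi_{\rm ref}\,e^{-q_h/\lambda}$. Its penalty at a state, and the cost accumulated before step $h$, are
$$\kappa_h(s)=\lambda\,\mathrm{KL}\big(\pi_h(\cdot\mid s)\|\pi_{\rm ref}(\cdot\mid s)\big),\qquad S_h=\sum_{t<h}\big(c_t+\kappa_t(s_t)\big).$$
Let $\sigma$ be the first $h\le H$ with $S_h>6L$, or $H+1$ if there is none. The policy that is played, $\widetilde\pi$, follows $\pi$ at steps $h<\sigma$ and $\pi_{\rm ref}$ afterwards. In its episodes we set $S_h=S_\sigma$ for $h>\sigma$. Step $h$ of an episode is *active* if $S_h\le2L$.

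**Labels.** Given functions $b_h:\mathcal S\to[0,1]$ and an episode, draw independent *marks* $\xi_h\sim\mathrm{Ber}(b_h(s_h))$. The truncated cost and the mark label are
$$Y_h=\min\{2\ell,\ S_{H+1}-S_h\},\qquad Z_h=\max_{h\le t\le H}\xi_t\,\chi(S_t-S_h),\qquad Y_{H+1}=Z_{H+1}=0.$$

**Regression.** Given a set of episodes and a step $h$, keep the episodes in which step $h$ is active, and let $z_i$ be their state-action pairs at that step. For a pair $z$, let $\alpha$ be the minimum-norm solution of $\sum_i\alpha_i\phi_h(z_i)=\phi_h(z)$. The *leverage* of $z$ is $\min\{1,\|\alpha\|_2^2\}$. The *prediction* at $z$ from labels $y_i$ is $\sum_i\alpha_iy_i$, the ordinary least squares prediction. If there is no solution, the leverage is $1$ and the prediction is $0$.

**Rounds.** Round $m=1,2,\dots$ sets $n=\lfloor(1+\lambda/\tau)^{m-1}\rfloor$ and performs three steps. The algorithm stops after $K$ episodes.

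1. *Pilot sample.* Play $\widetilde\pi$ for $\ell$ blocks of $n$ episodes. Let $u_h^j$ be the leverage computed from block $j$, and $\bar u_h=\max_ju_h^j$. Let $\check Q_h$ be the prediction from the labels $c_h+Y_{h+1}$ of block $1$, clipped to $[0,3\ell]$. Set
$$b_h(s)=\min\Big\{1,\ \frac{24}{L\tau}\mathrm{Var}_{a\sim\pi_h(\cdot\mid s)}\big[(\check Q_h-q_h)(s,a)\big]+16L\,\mathbb E_{a\sim\pi_h(\cdot\mid s)}\bar u_h(s,a)\Big\}.$$
2. *Main sample.* Play $\widetilde\pi$ for $\ell n$ further episodes and mark them using $b$. From these episodes compute the leverage $u_h$, the prediction $\widehat Q_h$ from the labels $c_h+Y_{h+1}$, and the prediction $\widehat p_h$ from the labels $Z_{h+1}$. Set
$$\widehat C_h=\begin{cases}\mathrm{clip}_{[-L,L]}\big(\widehat Q_h-\omega(\widehat p_h)-L^2u_h\big)&\text{where }u_h\le1/L,\\-L&\text{elsewhere.}\end{cases}$$
3. *Update.* Replace $q_h$ by $\big(\tau q_h+\lambda\,\psi(\widehat C_h)\big)/(\tau+\lambda)$.

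Since $0\le\psi\le2L$ on $[-L,L]$, the functions $q_h$ stay in $[0,2L]$. They are evaluated only at visited states, from the stored Gram matrices and regression coefficients. The number of arithmetic operations is polynomial in $K$, $H$, $d$ and $|\mathcal A|$.

## 4 Proof ideas

This section is informal, and the appendices contain the proofs. In the units of Section 3.2 the target regret is $\widetilde O(dH/\lambda)$.

**Why optimism gives $d^2$.** The loss of an optimistic Gibbs policy is bounded by its squared confidence width divided by $\lambda$. A confidence set that holds for all actions has squared width at least $d$ times the leverage. The leverages sum to about $d$ over the episodes, which gives $d^2$.

**Paying only for variance.** Our update is a mirror descent step, and we track the path divergence from $\pi^*$ to $\pi$. To first order, estimation errors enter this potential linearly and under laws fixed before the round. Unbiased errors therefore vanish in expectation. What remains is a second-order term at each state, of the size of $b_h(s)$. The difficulty is that these terms accumulate along the paths of $\pi^*$, which the learner may never have seen.

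**Marks move the cost to the learner's paths.** Let $p_h(s)$ be, roughly, the probability that $\pi$ meets a mark after starting at $s$. The bonus $\omega(p)$ gains about $Lb_h(s)$ at every state with $p_h(s)<1/2$, and this cancels the second-order term there. Concavity of $\omega$ pays for the variance that the bonus itself creates. The price is $Lp_1$ at the initial state, which is an expectation under $\pi$.

**Keeping the horizon exponent.** A factor $H$ could be lost in three places.

- A bounded bonus cannot pay for $H$ noisy steps in a row. The map $\psi$ is nearly linear on true costs and nearly constant where $p\ge1/2$, so it suppresses the noise where the bonus has run out.
- Backward regression would need a separate sample for each step. Our labels are Monte Carlo returns, so one sample serves all steps.
- The penalties $\kappa_h$ can add up to $H$ times the range of the true costs. Truncating the returns and switching to $\pi_{\rm ref}$ prevents this.

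**Closing the bound.** Under $\pi$, the leverages sum to $O(dH/n)$ by exchangeability. The variance terms in $b$ sum to $O(L)$ times the current excess cost, by a martingale argument like that of Liu (2026a), and are absorbed because $\tau\gg L$. Each round then contributes $\widetilde O(dH)$ to the regret, and there are $\widetilde O(1/\lambda)$ rounds.

**Lower bound.** At a random time the learner makes one decision, which slightly changes the probability of collecting reward of order $H$. Each decision time has about $d$ unknown signs. The $dH$ signs cost about $H^2/\beta$ each.

## 5 Related work

**Regularized bandits and MDPs.** Tiapkin et al. (2023) obtained $1/\epsilon$ rates with exploration in tabular MDPs. The closest results to ours are those of Tiapkin et al. (2024) and Zhao et al. (2025), both based on optimism; Hong et al. (2026) study the misspecified case. Sharp rates are known for multi-armed bandits (Ji et al., 2026) and for tabular generative models (Liu, 2026a). Hao et al. (2026) and Liu (2026b) treat offline tabular data. From Liu (2026a) we take the idea of bounding action variances along the learner's own paths, and the two-point inequality for the regularized loss.

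**Policy optimization with exploration.** The update is regularized policy mirror descent (Geist et al., 2019; Lan, 2023). Agarwal et al. (2020) use Monte Carlo regression with bonuses. Liu et al. (2023) use fresh on-policy batches and obtain a $d^2/\epsilon^3$ rate without regularization. The idea of a bonus that cancels the second-order term of mirror descent comes from the dilated bonuses of Luo et al. (2021). Our marks are related to the contracted features of Cassel and Rosenberg (2024) and to the artificial transitions of Moulin et al. (2025). Our contribution is the combination of second-order marks, damping and truncation that gives the optimal exponents of $d$ and $H$ together.

**Linear bandits and lower bounds.** With finitely many arms, fixed designs or unbiased estimates replace one factor $d$ by $\log|\mathcal A|$ (Auer, 2002; Bubeck et al., 2012). In our analysis the KL penalty absorbs that factor. The leave-one-out bound on leverages is classical (Forster and Warmuth, 2002). Our hard instances combine hypercube actions (Zhou et al., 2021) with a waiting state (Domingues et al., 2021).

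## 6 Discussion

In the tabular generative model the fast rate begins at $\epsilon\asymp\beta$. In linear MDPs the rate $dH^3/(\beta\epsilon)$ is already below the unregularized one when $\epsilon<d\beta$. So with function approximation, a penalty much smaller than the target accuracy still lowers the worst-case cost of learning.

### 6.1 Limitations

We assume exact linearity and independent, identically distributed initial states. The regret bound holds in expectation; only Corollary 1 holds with high probability. We do not determine the rate for $\epsilon\gg d\beta$. We also do not treat $\beta>H$, where the path law of $\pi^*$ is within KL divergence one of the reference. The policies played are not Markov, since they depend on the running sum $S_h$. The constants and the power of the logarithm are large, and we have not tested the algorithm empirically.

### 6.2 Conclusion

For $\beta\le H$ and $\epsilon\lesssim\min\{H,d\beta\}$, KL-regularized RL in linear MDPs takes $\widetilde\Theta(dH^3/(\beta\epsilon))$ episodes, with no simulator and no coverage assumption. The proof relies on unbiased regression. Finding a substitute for it in nonlinear classes is the main question left open.

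## A Preliminaries

*Proof of Lemma 1.* By the formula for $\pi^*$, given the history up to $s_h$,
$$\beta\,\mathrm{KL}(\pi_h\|\pi_h^*)=\beta\,\mathrm{KL}(\pi_h\|\pi_{\rm ref})+V_h^*(s_h)-\mathbb E^\pi\big[R_h+V^*_{h+1}(s_{h+1})\mid\text{history}\big].$$
Take expectations and sum over $h$. ∎

**Notation.** Appendices A, B and D use the units of Section 3.2, and $\nu=2^{-\ell}$. For a distribution $\mu$ on actions, $\mu f$ and $\mathrm{Var}_\mu f$ are the mean and variance of $f$. Let $\bar c_h=(1-r_h)/H$. It is linear in $\phi_h$ because $1=P_h1$. Let
$$J^\pi=\frac{H-V^\pi}H,\qquad J_h^*=\frac{H-h+1-V_h^*}H,\qquad J^*=J^{\pi^*}.$$
Comparison with $\pi_{\rm ref}$ shows that $J^*_h$ and $\bar c_h+P_hJ^*_{h+1}$ lie in $[0,1]$. Moreover
$$\lambda\log(\pi_h^*/\pi_{\rm ref})=J_h^*-\bar c_h-P_hJ^*_{h+1}.\tag{1}$$
For the policy $\pi$ defined by $q$, put $k_h=\lambda\log(\pi_h/\pi_{\rm ref})$. Then $k_h+q_h$ does not depend on the action, $|k_h|\le2L$, and $\kappa_h=\pi_hk_h\in[0,2L]$.

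The function $\psi$ is convex, increasing and $1$-Lipschitz, with $\max\{0,x+\ell\}\le\psi(x)\le e^{x+\ell}$. The function $\omega$ is concave, with $L/2\le\omega'\le L$ on $[0,1]$.

**Lemma A.1** (proximal step). *Fix a step and a state. For $f:\mathcal A\to\mathbb R$ let*
$$\Psi_f(\mu)=\mu f+\lambda\,\mathrm{KL}(\mu\|\pi_{\rm ref})+\tau\,\mathrm{KL}(\mu\|\pi),\qquad\mathrm{prox}(f)=\min_\mu\Psi_f(\mu).$$

*(i) $\Psi_f(\mu)=\mathrm{prox}(f)+(\tau+\lambda)\mathrm{KL}(\mu\|\mu_f)$, where $\mu_f\propto\pi_{\rm ref}\,e^{-q'/\lambda}$ and $q'=(\tau q+\lambda f)/(\tau+\lambda)$.*

*(ii) $\mathrm{prox}(\psi(f))\ge\psi(\mathrm{prox}(f))$.*

*(iii) If $|f|\le L$, then $\mathrm{prox}(f)\ge\pi f+\kappa-\mathrm{Var}_\pi(f-q)/\tau$.*

*Proof.* We have $\Psi_f(\mu)=\mu(f+k)+(\tau+\lambda)\mathrm{KL}(\mu\|\pi)$. The Gibbs variational principle gives (i), with $\mu_f\propto\pi e^{-(f+k)/(\tau+\lambda)}$ and
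$$\mathrm{prox}(f)=-(\tau+\lambda)\log\pi e^{-(f+k)/(\tau+\lambda)}.$$
For (iii), $f+k$ has oscillation at most $4L\le\tau$. Center it, and use $e^x\le1+x+x^2$ for $x\le1$ and $\log(1+y)\le y$.

For (ii), let $\Omega\ge0$ be the sum of the two penalties in $\Psi_f(\mu)$. Then
$$\mu\psi(f)+\Omega\ge\psi(\mu f)+\Omega\ge\psi(\mu f+\Omega)\ge\psi(\mathrm{prox}(f)).\qquad∎$$

**Lemma A.2** (second moment of a log ratio). *If $\mu,\mu'$ have full support and $f=\lambda\log(\mu/\mu')\le2L+1$, then $\mu f^2\le3L\,\mu f$.*

*Proof.* The inequality $e^{-x}-1+x\ge x^2/(2+x_+)$ holds for all real $x$; for $x\ge0$ it is equivalent to $\tanh(x/2)\le x/2$. Apply it to $x=f/\lambda$ and use $\mu e^{-f/\lambda}=1$. This gives $\mu f^2\le(2\lambda+2L+1)\,\mu f$. ∎

**Lemma A.3** (leave one out). *Let $x_1,\dots,x_{n+1}\in\mathbb R^d$ be i.i.d. The leverage of $x_{n+1}$ computed from $x_1,\dots,x_n$ has expectation at most $2d/(n+1)$.*

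*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $x_i$. Then $x_i=\sum_j\Pi_{ji}x_j$ and $\sum_j\Pi_{ji}^2=\Pi_{ii}$. If $\Pi_{ii}<1/2$, solving for $x_i$ writes it as a combination of the other vectors with squared coefficient norm $\Pi_{ii}/(1-\Pi_{ii})\le2\Pi_{ii}$. Otherwise its leverage is at most $1\le2\Pi_{ii}$. Since $\sum_i\Pi_{ii}\le d$, the claim follows by symmetry. ∎

## B Proof of Theorem 1

Until the final summation we fix one round and condition on all earlier rounds. So $q$, $\pi$ and $n$ are fixed. The updated policy is $\pi'$.

We write $\mathbb E$ for expectation over the data and marks of the round, and $\mathbb E'$ for the same expectation given the pilot sample. We write $\mathbb E^\pi$ for expectation over a fresh marked episode that follows $\pi$ to the end.

### B.1 The labels

Couple each episode of $\widetilde\pi$ with an episode of $\pi$ that agrees with it up to $s_\sigma$. The same steps are active in both. If step $h$ is active, then $S_{h+1}\le4L+1$. If in addition $\sigma\le H$, then $S_\sigma-S_{h+1}>2L-1\ge2\ell+L$. In that case both episodes have $Y_{h+1}=2\ell$, and the terms $t\ge\sigma$ in $Z_{h+1}$ vanish in both. So the labels agree at all active steps, and we may treat the data as independent episodes of $\pi$.

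Define
$$v_h(s)=\mathbb E^\pi[Y_h\mid s_h=s],\qquad p_h(s)=\mathbb E^\pi[Z_h\mid s_h=s],\qquad U_h=\psi\big(v_h-\omega(p_h)\big),$$
$$Q_h=\bar c_h+P_hv_{h+1},\qquad\bar p_h=P_hp_{h+1},\qquad C_h=Q_h-\omega(\bar p_h).$$
Conditioning on $s_h=s$ means starting the episode there. The functions $v$ and $Q$ are deterministic, and the others depend only on the pilot sample. We have $v_h\in[0,2\ell]$, $Q_h\in[0,3\ell]$, $p_h,\bar p_h\in[0,1]$ and $C_h\in[-0.75L,0.3L]$. Both $Q_h$ and $\bar p_h$ are linear in $\phi_h$.

**Lemma B.1** (gain from the marks). *At every step and state,*
$$\pi_hC_h+\kappa_h\ \ge\ v_h-\omega(p_h)+\tfrac L2\,b_h(1-p_h)+\tfrac L4\mathrm{Var}_{\pi_h}\bar p_h .$$

*Proof.* Let $X_h=S_{H+1}-S_h$ and
$$\Gamma=(X_h-2\ell)_+-(X_{h+1}-2\ell)_+=c_h+\kappa_h(s_h)+Y_{h+1}-Y_h\ \ge0 .$$
Its mean given $s_h$ is $\gamma=\pi_hQ_h+\kappa_h-v_h$.

The increments of $x\mapsto(x-2\ell)_+$ are nondecreasing, and $S_t-S_{h+1}\le X_{h+1}$. Hence $\chi(S_t-S_h)\ge\chi(S_t-S_{h+1})-\Gamma/L$ for $t>h$. Let $Z^0=\max_{t>h}\xi_t\chi(S_t-S_h)$, with $Z^0=0$ if $h=H$, and let $p^0$ be its mean given $s_h$. Then $p^0\ge\pi_h\bar p_h-\gamma/L$.

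Next, $Z_h=\xi_h+(1-\xi_h)Z^0$, and $\xi_h$ is independent of $Z^0$ given $s_h$. So $p_h-p^0=b_h(1-p^0)\ge b_h(1-p_h)$. The bounds on $\omega'$ give
$$\omega(\pi_h\bar p_h)\le\omega(p^0)+\gamma\le\omega(p_h)-\tfrac L2b_h(1-p_h)+\gamma .$$
Finally, since $\omega$ is quadratic, $\pi_hC_h+\kappa_h=v_h+\gamma-\omega(\pi_h\bar p_h)+\frac L4\mathrm{Var}_{\pi_h}\bar p_h$. ∎

### B.2 The truncated cost

Let
$$G=\mathbb E^\pi Y_1-J^*+\nu,\qquad\mathcal V=\mathbb E^\pi\sum_{h<\sigma}\mathrm{Var}_{\pi_h}(Q_h-q_h)(s_h).$$

**Lemma B.2** (truncation). *For $x\ge0$, $\mathbb E^\pi[\min\{X_h,x\}\mid s_h=s]\ge J_h^*(s)-e^{-x}$.*

*Proof.* Call the left side $F(x)$. Consider the policy that follows $\pi$ before the first step $t$ with $S_t-S_h+\kappa_t(s_t)>x$, and follows $\pi_{\rm ref}$ from that step on. It pays at most $x$ in penalties and at most $1$ in true costs. Couple it with $\pi$. If $X_h\le x$, it never switches and pays $X_h$. So it always pays at most $\min\{X_h,x\}+\mathbf 1\{X_h>x\}$.

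By Lemma 1 its expected cost is at least $J^*_h(s)$. The function $F$ is Lipschitz, with $F'(x)=\Pr(X_h>x\mid s_h=s)$ almost everywhere. Thus $F+F'\ge J_h^*(s)$ almost everywhere, and $F(0)=0$. Integrating $(e^xF)'$ gives $F(x)\ge J_h^*(s)(1-e^{-x})$. ∎

**Lemma B.3** (loss and variance). *$J^{\widetilde\pi}-J^*\le81G$ and $\mathcal V\le585LG+2\nu^2$.*

*Proof.* Lemma B.2 with $x=\ell$ gives
$$\ell\,{\Pr}^\pi(X_1>2\ell)\le\mathbb E^\pi\big[\min\{X_1,2\ell\}-\min\{X_1,\ell\}\big]\le G.\tag{2}$$
In the coupling, $\widetilde\pi$ pays $Y_1$ if $X_1\le2\ell$. In every case its penalties total at most $S_{\sigma-1}+2L\le8L$, so otherwise it pays at most $8L+1\le Y_1+8L$. Hence $J^{\widetilde\pi}-J^*\le G+8LG/\ell=81G$.

Let $g_h=\lambda\log(\pi_h/\pi_h^*)$ and $\Delta_h=v_h-J_h^*+\nu$. By (1), $g_h\le2L+1$. By Lemma B.2, $\Delta_h\in[0,3\ell]$. Also $\Delta_{H+1}=\nu$. Again by (1),
$$Q_h+k_h=g_h+P_h\Delta_{h+1}+J_h^*-\nu .\tag{3}$$
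Since $v_h\le\pi_h(Q_h+k_h)$, we get $\Delta_h\le\pi_hg_h+\pi_hP_h\Delta_{h+1}$. The tangent inequality for the square then gives
$$(\pi_hP_h\Delta_{h+1})^2\ge\Delta_h^2-2\Delta_h\,\pi_hg_h\ge\Delta_h^2-6\ell\,\pi_hg_h.$$
With (3), Lemma A.2 and Jensen's inequality,
$$\mathrm{Var}_{\pi_h}(Q_h-q_h)\le2\pi_hg_h^2+2\mathrm{Var}_{\pi_h}(P_h\Delta_{h+1})\le7.2L\,\pi_hg_h+2\big(\pi_hP_h(\Delta_{h+1}^2)-\Delta_h^2\big).$$
Sum over $h<\sigma$ and take expectations. The event $\{h<\sigma\}$ is determined before $a_h$ is drawn, so the last term telescopes to at most $2\mathbb E^\pi\Delta_\sigma(s_\sigma)^2$. Since $\sigma\le H$ implies $X_1>2\ell$, (2) bounds this by $18\ell G+2\nu^2$. Lemma 1 applied to $\widetilde\pi$ gives $\mathbb E^\pi\sum_{h<\sigma}\pi_hg_h(s_h)\le81G$. Finally, $7.2\cdot81+1.8=585$. ∎

### B.3 The estimates

Fix a step $h$ and a pair $z$, and drop them from the notation. For a given sample, the *design* consists of the histories of its episodes up to $(s_h,a_h)$. Given the design (and the pilot, in the case of the main sample), the labels of different episodes are independent, with means $Q(z_i)$ and $\bar p(z_i)$. These functions are linear. So when the leverage is below $1$, a prediction error equals $\sum_i\alpha_i\varepsilon_i$, where the $\varepsilon_i$ are the centered labels and $\sum_i\alpha_i^2$ is the leverage.

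**Lemma B.4** (pilot sample).

*(i) $\Pr(u>\bar u)\le\nu$.*

*(ii) $\mathbb E(\check Q-Q)^2\le9\ell^2\,\mathbb Eu^1$ and $\Pr\big((\check Q-Q)^2>9\ell^3\bar u\big)\le\nu$.*

*Proof.* (i) Split the main sample into $\ell$ blocks of $n$ episodes. Adding data cannot increase a leverage. So $u>\bar u$ implies that each main block gives a strictly larger leverage than each pilot block. The $2\ell$ blocks are i.i.d., so this has probability at most $1/\binom{2\ell}\ell\le2^{-\ell}$.

(ii) Condition on the design of block $1$. If $u^1=1$, use $|\check Q-Q|\le3\ell$. Otherwise the labels lie in $[0,3\ell]$, and clipping can only reduce the error. The mean squared error is then at most $9\ell^2u^1/4$. By Hoeffding's inequality, the squared error exceeds $9\ell^3u^1$ with probability at most $2e^{-2\ell}\le\nu$. ∎

**Lemma B.5** (main sample).
$$\mathbb E'e^{\widehat C}\le e^C+e^{-L},\qquad\mathbb E'(\widehat C-C)\ge-2L^2\,\mathbb E'u,\qquad\mathbb E'(\widehat C-C)^2\le5L^3\,\mathbb E'u .$$

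*Proof.* We prove the bounds given the pilot and the main design, and $\mathbb E$ denotes this conditional expectation within the proof. If $u>1/L$, then $\widehat C=-L$ and $|\widehat C-C|\le2L$, and all three bounds follow.

Let $u\le1/L$. Put $\eta=\widehat p-\bar p$ and $\zeta=\widehat Q-Q-\omega'(\bar p)\eta$. The value $\widetilde C$ before clipping satisfies
$$\widetilde C-C=\zeta+\tfrac L4\eta^2-L^2u .$$
The labels behind $\zeta$ range over an interval of length at most $3\ell+L=1.3L$. So, by Hoeffding's lemma,
$$\mathbb Ee^{t\zeta}\le e^{t^2L^2u/4},\qquad\mathbb E\zeta^2\le L^2u/2,\qquad\mathbb Ee^{t\eta}\le e^{t^2u/8},\qquad\mathbb E\eta^2\le u/4 .$$
With an independent standard normal $N$,
$$\mathbb Ee^{L\eta^2/2}=\mathbb Ee^{\sqrt LN\eta}\le(1-Lu/4)^{-1/2}\le e^{Lu/4}.$$
Cauchy–Schwarz gives $\mathbb Ee^{\widetilde C-C}\le e^{L^2u/2+Lu/8-L^2u}\le1$. Since $e^{\widehat C}\le e^{\widetilde C}+e^{-L}$, the first bound follows.

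For the second, $\widehat C-C\ge\min\{\zeta,0.7L\}-L^2u\ge\zeta-\zeta^2/L-L^2u$, and $\mathbb E\zeta=0$.

For the third, let $T=L\eta^2/4+L^2u$. Then $|\widehat C-C|\le|\zeta|+\min\{2L,T\}$, so $(\widehat C-C)^2\le2\zeta^2+4LT$. The expectation of the right side is at most $(\frac54L^2+4L^3)u\le5L^3u$. ∎

### B.4 One state

Let $W_h(s)=\mathrm{prox}\big(\psi(\widehat C_h(s,\cdot))\big)$.

**Lemma B.6.** *For all $h$, $s$ and $a$:*

*(i) $\mathbb E\,\psi(\widehat C_h(s,a))\le\bar c_h(s,a)+P_h(\mathbb EU_{h+1})(s,a)+\nu$.*

*(ii) $\mathbb EW_h(s)\ge\mathbb EU_h(s)-5L^2\nu$.*

*Proof.* (i) By concavity of the logarithm and Lemma B.5,
$$\mathbb E'\psi(\widehat C_h)\le\log\big(1+e^\ell(e^{C_h}+e^{-L})\big)\le\psi(C_h)+\nu .$$
Concavity of $\omega$ gives $C_h\le\bar c_h+P_h(v_{h+1}-\omega(p_{h+1}))$. Since $\bar c_h\ge0$ and $\psi$ is increasing, $1$-Lipschitz and convex, $\psi(C_h)\le\bar c_h+P_hU_{h+1}$. Average over the pilot.

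(ii) Drop $h$ and $s$, and condition on the pilot.

Suppose first that $p\ge1/2$. Then $v-\omega(p)\le2\ell-\frac7{16}L\le-2\ell$. So $U\le\nu$, while $W\ge0$.

Suppose now that $p<1/2$. Since $\omega$ is $L$-Lipschitz on $[0,1]$,
$$\mathrm{Var}_\pi(\widehat C-q)\le3\mathrm{Var}_\pi(Q-q)+3L^2\mathrm{Var}_\pi\bar p+3\pi(\widehat C-C)^2 .$$
Insert this in Lemma A.1(iii), and apply Lemmas B.1 and B.5. Using $3L^2/\tau\le L/4$ and $15L^3/\tau\le L^2$, we obtain
$$\mathbb E'\mathrm{prox}(\widehat C)\ge v-\omega(p)+\tfrac L4b-\tfrac3\tau\mathrm{Var}_\pi(Q-q)-3L^2\,\pi\,\mathbb E'u .$$
Because $b\le p<1$, the definition of $b$ gives $\frac L4b=\frac6\tau\mathrm{Var}_\pi(\check Q-q)+4L^2\pi\bar u$. Also $\mathrm{Var}_\pi(Q-q)\le2\mathrm{Var}_\pi(\check Q-q)+2\pi(\check Q-Q)^2$. Therefore $\mathbb E'\mathrm{prox}(\widehat C)\ge v-\omega(p)-\mathrm{err}$, where
$$\mathrm{err}=\pi\Big(\tfrac6\tau(\check Q-Q)^2-L^2\bar u\Big)_++3L^2\,\pi\,\mathbb E'(u-\bar u)_+ .$$
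By Lemma A.1(ii) and Jensen's inequality, $\mathbb E'W\ge\psi(\mathbb E'\mathrm{prox}(\widehat C))\ge U-\mathrm{err}$.

In both cases $\mathbb E'W\ge U-\mathrm{err}-\nu$. Since $54\ell^3/\tau\le L^2$, Lemma B.4 applied at each action gives $\mathbb E\,\mathrm{err}\le(54\ell^2/\tau+3L^2)\nu\le4L^2\nu$. ∎

### B.5 One round and the regret

Let $D(\pi)=\mathbb E^{\pi^*}\sum_h\mathrm{KL}(\pi^*_h\|\pi_h)(s_h)$.

**Lemma B.7.**
$$\frac G2\le\tau D(\pi)-(\tau+\lambda)\,\mathbb ED(\pi')+\frac{4L^3dH}{n+1}+8HL^2\nu .$$

*Proof.* Apply Lemma A.1(i) with $f=\psi(\widehat C_h)$ and $\mu=\pi_h^*$, so that $\mu_f=\pi'_h$. Take expectations and use Lemma B.6. At every state,
$$\mathbb EU_h\le\pi_h^*\big(\bar c_h+P_h\mathbb EU_{h+1}\big)+\lambda\,\mathrm{KL}(\pi_h^*\|\pi_{\rm ref})+\tau\,\mathrm{KL}(\pi_h^*\|\pi_h)-(\tau+\lambda)\,\mathbb E\,\mathrm{KL}(\pi_h^*\|\pi'_h)+6L^2\nu .$$
This is an inequality between bounded deterministic functions. Sum it along an episode of $\pi^*$. At the two ends, $U_{H+1}=\psi(0)\le\ell+\nu$ and $U_1\ge\ell+v_1-Lp_1$. Hence
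$$G\le\tau D(\pi)-(\tau+\lambda)\,\mathbb ED(\pi')+L\,\mathbb E\,\mathbb E^\pi Z_1+7HL^2\nu.\tag{4}$$
Since $\chi$ vanishes beyond $2L$, we have $\mathbb E^\pi Z_1\le\mathbb E^\pi\sum_h\mathbf 1\{S_h\le2L\}\,b_h(s_h)$.

Apply Lemma A.3 to the vectors $\mathbf 1\{S_h\le2L\}\phi_h(s_h,a_h)$ of pilot block $j$ and of the fresh episode. It gives
$$\mathbb E\,\mathbb E^\pi\big[\mathbf 1\{S_h\le2L\}\,u_h^j(s_h,a_h)\big]\le\frac{2d}{n+1}.$$
In the definition of $b_h$, use $\bar u_h\le\sum_ju_h^j$ and $\mathrm{Var}_{\pi_h}(\check Q_h-q_h)\le2\mathrm{Var}_{\pi_h}(Q_h-q_h)+2\pi_h(\check Q_h-Q_h)^2$. Active steps satisfy $h<\sigma$. So Lemmas B.4(ii) and B.3 give
$$L\,\mathbb E\,\mathbb E^\pi Z_1\le\frac{48}\tau\mathcal V+\Big(\frac{432\ell^2}\tau+16L^2\ell\Big)\frac{2dH}{n+1}\le\frac G2+\nu+\frac{4L^3dH}{n+1}.$$
Substitute this in (4). ∎

*Proof of Theorem 1.* Let $w_m=(1+\lambda/\tau)^{m-1}$ and $n_m=\lfloor w_m\rfloor$. Let $M$ be the number of rounds begun, which is deterministic. Completing the last round can only increase the regret, so assume it is completed.

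Round $m$ has $2\ell n_m\ge w_m$ episodes. Hence $\sum_{m<M}w_m\le K$ and $w_M\le2K$. It follows that
$$\sum_{m\le M}w_m\le3K,\qquad M\le1+\frac{\log(2K)}{\log(1+\lambda/\tau)}\le\frac{3\tau\ell}\lambda .$$
Let $G_m$ and $D_m$ be the unconditional expectations of $G$ and $D(\pi)$ in round $m$. The first policy is $\pi_{\rm ref}$, so $\lambda D_1\le J^*\le1$.

Multiply Lemma B.7 by $w_m\le n_m+1$ and sum over $m$. Since $(\tau+\lambda)w_m=\tau w_{m+1}$, the divergences telescope:
$$\frac12\sum_{m\le M}w_mG_m\le\frac\tau\lambda+4L^3dHM+24KHL^2\nu=O\Big(\frac{dH\ell^5}\lambda\Big).$$
By Lemma B.3, $\mathbb E\,\mathrm{Reg}(K)\le H\sum_m2\ell w_m\cdot81G_m=O(dH^2\ell^6/\lambda)$. Substituting $\lambda=\beta/H$ completes the proof. ∎

## C Proof of Theorem 2

This appendix uses the original units, and its symbols are local. Put $H'=\lfloor H/2\rfloor\ge H/3$ and $n_0=\min\{d,H/\beta\}$, and let
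$$n=\min\{d-4,\lfloor H/\beta\rfloor\},\quad m=\Big\lfloor\frac{d-4}n\Big\rfloor,\quad\bar K=\max\Big\{K,\frac{dH^3}{\beta^2n_0}\Big\},\quad\Delta=\frac1{12}\sqrt{\frac{mH}{\bar K}} .$$
Then $n\ge n_0/5$, $mn\ge d/10$ and $m\le5d/n_0$. Hence $\Delta\le\beta/(5H)$ and $n\Delta\le1/5$.

**The family.** The actions are $\{\pm1\}^n$. There is a waiting state, there are $m$ decision states $x_1,\dots,x_m$, and there are two absorbing states, good and bad. The reward is $1$ in the good state and $0$ elsewhere.

The episode starts in a uniformly random decision state with probability $1/H'$, and otherwise in the waiting state. At step $h<H'$ the waiting state moves to a uniformly random decision state with probability $1/(H'-h)$, and otherwise stays. At later steps it is unreachable, and we make it absorbing. Whatever the policy, each episode contains exactly one decision, and its step and state $(h,j)$ are uniform on $[H']\times[m]$.

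At $x_j$ and step $h$, action $a$ leads to the good state with probability $\frac12+\Delta\langle\theta_{hj},a\rangle$, and otherwise to the bad state. The family is indexed by $\theta_{hj}\in\{\pm1\}^n$ for $h\le H'$ and $j\le m$. For $h>H'$ set $\theta_{hj}=0$.

As features take the indicators of the four kinds of state, together with the vectors $\mathbf 1\{s=x_j\}\,a$ for $j\le m$. Every member is linear in these $mn+4\le d$ features.

**The loss.** At $(h,x_j)$ the optimal policy is a product over coordinates. Coordinate $i$ has law
$$\mu_{h,\theta_{hji}}(a_i)=\frac{e^{t_h\theta_{hji}a_i}}{2\cosh t_h},\qquad t_h=\frac{(H-h)\Delta}\beta\ \ge\ t:=\frac{H\Delta}{2\beta}.$$
For a policy $\pi$, let $\pi_{hji}$ be the law of coordinate $i$ of its decision, given that the decision occurs at $(h,j)$. This law does not depend on $\theta$. By Lemma 1, convexity of the KL divergence, and its superadditivity against product measures,
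$$\mathrm{SubOpt}_\theta(\pi)\ge\frac\beta{mH'}\sum_{h,j,i}\mathrm{KL}(\pi_{hji}\|\mu_{h,\theta_{hji}}).\tag{5}$$
We use the two-point inequality of Liu (2026a). For any law $\mu$ on $\{\pm1\}$, with entropy $\mathrm{Ent}(\mu)\le\log2$,
$$\mathrm{KL}(\mu\|\mu_{h,+1})+\mathrm{KL}(\mu\|\mu_{h,-1})=2\log(2\cosh t_h)-2\,\mathrm{Ent}(\mu)\ge2\log\cosh t.\tag{6}$$

**The information.** Flipping $\theta_{hji}$ changes only the transition at $(h,x_j)$. The success probability moves by $2\Delta$ within $[\frac14,\frac34]$, so one visit contributes KL divergence at most $4\Delta^2/(3/16)\le22\Delta^2$. The expected number of visits in $K$ episodes is $K/(mH')$. By the chain rule, the two laws of the transcript have divergence at most $22K\Delta^2/(mH')\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

**Averaging.** Let $\pi$ be any policy chosen on the basis of at most $K$ episodes, and let $\theta$ be uniform. Pair the members that differ only in $\theta_{hji}$, and integrate (6) against the minimum of the two transcript laws. This shows that each term of (5) has expectation at least $\frac12\log\cosh t$. Since $t\le1$, this is at least $t^2/6$. Therefore
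$$\mathbb E\,\mathrm{SubOpt}_\theta(\pi)\ge\frac{\beta nt^2}6=\frac{mnH^3}{3456\,\beta\bar K}\ge\frac1{34560}\min\Big\{\frac{dH^3}{\beta K},\ \beta n_0\Big\}\ge\epsilon_K .$$
Applying this to the returned policy gives (b). Summing it over the $K$ policies played gives (a). ∎

## D Proof of Corollary 1

Let $\bar\epsilon=\epsilon/(8H)$. By Theorem 1, for some $K=\widetilde O(dH/(\lambda\bar\epsilon))$, the policy played in a uniformly random episode has expected excess cost at most $\bar\epsilon/2$. By Markov's inequality its excess cost is at most $\bar\epsilon$ with probability at least $1/2$.

Take $N=\lceil\log_2(2/\delta)\rceil$ such candidates from independent runs. Let $\mathbb P_i$ be their path laws and $\epsilon_i$ their excess costs. With probability at least $1-\delta/2$, some candidate $i^*$ has $\epsilon_{i^*}\le\bar\epsilon$. We condition on the candidates and show how to select a good one at the fast rate.

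**Comparing two candidates.** Fix $i\ne j$. Let $\bar{\mathbb P}=(\mathbb P_i+\mathbb P_j)/2$, and let $\mathbb P_{\rm ref}$ be the path law of $\pi_{\rm ref}$. Define
$$y=\frac{d\mathbb P_i}{d\bar{\mathbb P}}-1,\qquad X=\sum_hc_h+\lambda\log\frac{d\bar{\mathbb P}}{d\mathbb P_{\rm ref}},$$
$$T=2yX+\lambda\big[(1+y)\log(1+y)-(1-y)\log(1-y)\big].$$
These can be computed from an episode, because the transition and reward laws cancel in the likelihood ratios.

Candidate $i$ has cost $\bar{\mathbb E}[(1+y)(X+\lambda\log(1+y))]$, and the same formula with $-y$ holds for $j$. Hence $\bar{\mathbb E}T=\epsilon_i-\epsilon_j$. The bracket in $T$ is at most $2|y|$ in absolute value, so $|T|\le2|y|(|X|+1)$. By the triangle inequality for the Hellinger distance and Lemma 1,
$$\bar{\mathbb E}y^2\le\int\big(\sqrt{d\mathbb P_i}-\sqrt{d\mathbb P_j}\big)^2\le\frac{2(\epsilon_i+\epsilon_j)}\lambda .$$

**The tails of $X$.** Markov's inequality for the likelihood ratio gives $\bar{\mathbb P}(X<-t)\le e^{-t}$. Under $\mathbb P_i$, with $k$, $\kappa$ and $\sigma$ those of candidate $i$,
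$$X=\sum_hc_h+\sum_{h<\sigma}k_h(s_h,a_h)+\lambda\log\frac{d\bar{\mathbb P}}{d\mathbb P_i}.$$
The first term is at most $1$, and the last exceeds $t$ with probability at most $e^{-t}$.

By Lemma A.2, $\pi_he^{k_h/(2L)}\le e^{2\kappa_h/L}$. Since $\sum_{h<\sigma}\kappa_h\le8L$, the resulting exponential supermartingale shows that the middle term exceeds $t$ with probability at most $e^{16-t/(2L)}$.

The same holds under $\mathbb P_j$, so $\bar{\mathbb P}(|X|>1+2t)\le e^{17-t/(2L)}$. Split $\bar{\mathbb E}T^2$ at a level of $|X|$ of order $L\log(L/\bar\epsilon)$, and use $|y|\le1$ above that level. This gives
$$\bar{\mathbb E}T^2\le\frac{\Lambda(\epsilon_i+\epsilon_j+\bar\epsilon)}\lambda,\qquad\Lambda=O\big(L^2\log^2(L/\bar\epsilon)\big).$$

**Selection.** Average $T$ over $\lceil16\Lambda/(\lambda\bar\epsilon)\rceil$ episodes drawn from $\bar{\mathbb P}$. By Chebyshev's inequality, the average is within $(\epsilon_i+\epsilon_j+\bar\epsilon)/2$ of $\epsilon_i-\epsilon_j$ with probability at least $3/4$. Let $\widehat T_{ij}$ be the median of $O(\log(2N/\delta))$ independent averages, and let $\widehat T_{ii}=0$. With probability at least $1-\delta/2$, all the medians have this accuracy.

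Return the candidate $i$ that minimizes $\max_j\widehat T_{ij}$. For every $j$ we have $\widehat T_{i^*j}\le\frac32\epsilon_{i^*}+\frac12\bar\epsilon\le2\bar\epsilon$. So the returned candidate satisfies
$$2\bar\epsilon\ge\widehat T_{ii^*}\ge\tfrac12\epsilon_i-2\bar\epsilon,$$
and its suboptimality is $H\epsilon_i\le8H\bar\epsilon=\epsilon$. The total number of episodes is $NK+\widetilde O(1/(\lambda\bar\epsilon))=\widetilde O(dH^3/(\beta\epsilon))$. ∎
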